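# Jointly Gaussian Shares Must Be Exponentially Large for Some Access Structures, with Converses for Secure Coding of Scalar and Low-Dimensional Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a source and $L$ users whose observations are jointly Gaussian with it, in any dimensions and with any nonsingular covariance. We ask how much information the observations must carry for every authorized set to know more about the source than every unauthorized set. The main result is an explicit access structure for which they must carry $2^{\Omega(L)}$ bits per bit of difference, although this structure has a perfect classical scheme with one-bit shares. For a scalar source, the same bound limits the secrecy of every source code with a public database. For a related structure, every code for a vector source achieves secrecy at most $2^{-L^{\Omega(1)}}$, provided that the source dimension and the logarithms of the signal-to-noise ratio and of the number of observations are at most a small power of $L$. The proof gives a linear information inequality that holds for all Gaussian vectors and fails for binary variables. It also gives a $2^{\Omega(L)}$ lower bound for approximate monotone span programs.

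## I. Introduction

Secret sharing can enforce any access structure, but the known general schemes have shares of exponential size [3]. Correlated Gaussian observations and a public database have been proposed as an alternative, by Rana, Chou, and Kwon for secret sharing [2] and by ZivariFard and Chou for lossy storage [1]. In both works the stored data grow linearly with the blocklength, which [1] contrasts with the exponential shares of classical schemes. This comparison leaves open how much side information is consumed per bit of secrecy.

### A. Problem overview

For a scalar source, [1, Theorem 1] shows that the rate-leakage region depends only on the least informed authorized set and the best informed unauthorized set. The leakage can fall below the rate-distortion function of the source only by the difference between their mutual informations with the source. We call this difference the *gain*.

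Whether Gaussian side information can replace classical shares thus depends on whether every access structure admits a Gaussian source of moderate size and non-negligible gain. We show that it does not, even if the designer chooses all dimensions and correlations.

### B. Novelties and main challenges

Exponential lower bounds for linear secret sharing rely on exact linear dependencies, and a nonsingular Gaussian source has none. Counting arguments do not apply either, because the gain and the size may both be arbitrarily large. The proof addresses the following points.

- **Approximate reconstruction.** We average the correlation between authorized estimates and unauthorized errors against a signed weight of operator norm exactly one. This detects arbitrarily small differences in mean square error.
- **Unbounded coefficients and dimensions.** Nearly deterministic observations may enter an estimator with huge coefficients, while noisy observations may be very numerous. We control the former by rank and the latter by norm.
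- **Unbounded dynamic range.** To pass to mutual information, we attenuate the source and simultaneously add noise to the users at a much slower rate. The resulting inequality is linear and dimension-free.
- **Non-degraded observations.** For vector sources, the gain does not bound the performance of a code. We instead find an authorized set that one unauthorized set nearly dominates in all directions.

### C. Related works

For unrestricted schemes, the best published lower bound known to us on the total information ratio is $\Omega(L^2)$ [4]. For linear schemes, Pitassi and Robere [6] obtained $2^{\Omega(L)}$ from Razborov's rank method [5]; see also [8]. The rank method extends to vector secrets [9]. Parity-based structures like ours are known to be easy for exact span programs over $\mathbb F_2$ and hard for those over $\mathbb R$ [6], [7]. Our contribution is a bound for noisy observations, measured in mutual information.

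The closest approximate model is that of Jeffery [10], who used an approximate rank method to prove a bound of $2^{(\log L)^{2-o(1)}}$ for approximate monotone span programs. We know of no stronger earlier bound in that model. Gaussian and analog constructions appear in [11]–[13]. Shadbakht and Hassibi [14] showed that Gaussian vectors generate the entropy region of three variables, which raises the same question for more variables. Corollary 2 answers it negatively for large numbers of variables.

Several of our tools are borrowed. The signed weight is Grigoriev's pseudo-expectation for Tseitin contradictions [15], composed with a gadget as in the pattern matrix method [16]. Lemma 5 adapts the rectangle decompositions of [17], [18]. The integration in Section V-D is a variant of the I-MMSE relation [19].

### D. Paper organization

Sections II and III give the notation and the problem, and Section IV states the results. Sections V and VI prove the theorems. Section VII concludes.

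## II. Notation

Information is measured in nats. Let $[q]\triangleq\{1,\dots,q\}$ and $\mathcal L\triangleq[L]$. We write $\mathbf Y_{\mathcal S}\triangleq(\mathbf Y_\ell)_{\ell\in\mathcal S}$ and $\mathbf Y_{\sim\ell}\triangleq\mathbf Y_{\mathcal L\setminus\{\ell\}}$. The operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the semidefinite order.

The indices $a,b$ are independent and uniform on a finite set. A kernel $F(a,b)$ is identified with the operator $f\mapsto\mathbb E_b[F(\cdot,b)f(b)]$ on $L^2$. For vectors $u_a,v_b$ in any Hilbert space,

$$\big|\mathbb E_{a,b}[F(a,b)\langle u_a,v_b\rangle]\big|\le\|F\|\sqrt{\mathbb E_a\|u_a\|^2\;\mathbb E_b\|v_b\|^2}.\tag{1}$$

## III. Problem Statement

An access structure $\mathbb A$ is an upward closed family of subsets of $\mathcal L$ with $\emptyset\notin\mathbb A$ and $\mathcal L\in\mathbb A$. Let $\mathbb B\triangleq2^{\mathcal L}\setminus\mathbb A$.

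**Definition 1.** A *Gaussian source* is a zero-mean jointly Gaussian tuple $(\mathbf X,\mathbf Y_1,\dots,\mathbf Y_L)$ with nonsingular covariance. Let $k\triangleq\dim\mathbf X$, $d_\ell\triangleq\dim\mathbf Y_\ell$, and $d\triangleq\sum_\ell d_\ell$. Its *gain* and *cost* are

$$\gamma\triangleq\min_{\mathcal A\in\mathbb A}I(\mathbf X;\mathbf Y_{\mathcal A})-\max_{\mathcal B\in\mathbb B}I(\mathbf X;\mathbf Y_{\mathcal B}),\qquad C\triangleq\sum_{\ell\in\mathcal L}I(\mathbf Y_\ell;\mathbf X,\mathbf Y_{\sim\ell}).$$

The *Gaussian information ratio* $\sigma_G(\mathbb A)$ is the infimum of $C/\gamma$ over Gaussian sources with $\gamma>0$.

The model of [1] is the case $k=d_1=\dots=d_L=1$.

**Remark 1 (Cost measure).** For discrete shares, the expression $C$ is at most the total share entropy. If every observed coordinate has its own independent noise and signal-to-noise ratio at most $\mathrm{snr}$, then $C\le\frac d2\ln(1+\mathrm{snr})$. A lower bound on $C$ therefore bounds the number of observations times their precision. By the chain rule, $I(\mathbf X;\mathbf Y_{\mathcal L})\le C$.

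Now take $N$ i.i.d. copies of the source. An encoder, possibly randomized, maps $\mathbf X^N$ to a variable $W$ to be protected and a finite-valued public message $M$.

**Definition 2.** The *advantage* of the source is

$$\mathrm{Adv}\triangleq\sup\frac1N\Big[\min_{\mathcal A\in\mathbb A}I(W;M,\mathbf Y^N_{\mathcal A})-\max_{\mathcal B\in\mathbb B}I(W;M,\mathbf Y^N_{\mathcal B})\Big],$$

where the supremum is over all $N$ and all encoders, with no rate constraint.

By Fano's inequality, the secret sharing capacity of [2] is at most $\mathrm{Adv}$. In the problem of [1], authorized sets reconstruct $\mathbf X^N$ with mean square error $D>0$, while $\frac1NI(\mathbf X^N;M,\mathbf Y_{\mathcal B}^N)$ is asymptotically at most $\Delta$ for all $\mathcal B\in\mathbb B$. Let $R_{\mathbf X}$ be the rate-distortion function of $\mathbf X$. Taking $W=\mathbf X^N$ shows that, at every storage rate,

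$$\Delta\ge R_{\mathbf X}(D)-\mathrm{Adv}.\tag{2}$$

A small advantage thus means that no code leaks much less than publishing an ordinary rate-distortion description would reveal to an observer without side information.

We normalize $\mathrm{Cov}(\mathbf X)=\mathbf I$ and write $\mathbf Y_{\mathcal L}=\mathbf H\mathbf X+\mathbf N$, where $\mathbf N\sim\mathcal N(0,\boldsymbol\Sigma)$ is independent of $\mathbf X$. With $\mathbf J_{\mathcal S}\triangleq\mathbf H_{\mathcal S}^\top\boldsymbol\Sigma_{\mathcal S}^{-1}\mathbf H_{\mathcal S}$,

$$\mathbf K_{\mathcal S}\triangleq\mathrm{Cov}(\mathbf X|\mathbf Y_{\mathcal S})=(\mathbf I+\mathbf J_{\mathcal S})^{-1},\qquad I(\mathbf X;\mathbf Y_{\mathcal S})=\tfrac12\ln\det(\mathbf I+\mathbf J_{\mathcal S}).$$

## IV. Main Results

### A. The Access Structure

Let $n\ge9$ be an odd square. The Margulis–Gabber–Galil multigraph on $n$ vertices is $8$-regular with second eigenvalue at most $5\sqrt2$. Its edge expansion is therefore at least $(8-5\sqrt2)/2$ [20, Theorems 8.2 and 4.11]. Delete its loops and call the result $(V,E)$. Let $m\triangleq|E|\le4n$, let $E(v)$ be the set of edges at $v$, and let $\partial U$ be the set of edges leaving $U\subseteq V$. Then

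$$|\partial U|\ge0.45|U|\ \text{ if }|U|<\tfrac n2,\qquad|\partial U|\ge\tfrac n5\ \text{ if }|U|=\tfrac{n-1}2.\tag{3}$$

Let $q\ge2^{61}$ be a power of two. The users are the pairs $(v,u)$ with $v\in V$ and $u\in[q]^{E(v)}$, so $n\le L\le nq^8$. To share a bit $s$, draw independent uniform bits $z_{e,i}$ for $e\in E$ and $i\in[q]$, and give user $(v,u)$ the bit

$$s\oplus\bigoplus_{e\in E(v)}z_{e,u_e}.\tag{4}$$

Let $\mathbb A_{n,q}$ consist of the sets whose shares determine $s$. By linearity, all other sets learn nothing. Thus $\mathbb A_{n,q}$ has a perfect scheme with one-bit shares.

Let $Q\triangleq q/2$. Let $g$ be the $q\times q$ Kronecker product of the Sylvester–Hadamard matrix of order $Q$ with $\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$. For $a,b\in[q]^E$, define

$$\mathcal A_a\triangleq\{(v,a_{E(v)}):v\in V\},\qquad\mathcal B_b\triangleq\Big\{(v,u):\prod_{e\in E(v)}g(u_e,b_e)=-1\Big\}.$$

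The shares of $\mathcal A_a$ sum to $s$, since $n$ is odd and each key bit involved appears twice. Hence $\mathcal A_a$ is authorized. Flipping $s$ and every $z_{e,i}$ with $g(i,b_e)=-1$ preserves the shares of $\mathcal B_b$. Hence $\mathcal B_b$ is unauthorized.

### B. Results for Sources of Any Dimension

**Theorem 1.** *Suppose that $\mathbb A_{n,q}$ has $L\le4^n$ users. Every Gaussian source satisfies*

$$\mathbb E_aI(\mathbf X;\mathbf Y_{\mathcal A_a})-\mathbb E_bI(\mathbf X;\mathbf Y_{\mathcal B_b})\le2^{-n}\sum_{\ell\in\mathcal L}I(\mathbf Y_\ell;\mathbf X,\mathbf Y_{\sim\ell}).\tag{5}$$

*In particular, $\sigma_G(\mathbb A_{n,q})\ge2^n$. For $q=2^{61}$ and all large $n$, the hypothesis holds and this bound is $2^{\Omega(L)}$.*

The constant in the exponent is very small, and we have not optimized it. The following corollaries are proved in Appendix A.

**Corollary 1.** *The maximum of $\sigma_G(\mathbb A)$ over access structures on $L$ users is $2^{\Theta(L)}$.*

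**Corollary 2.** *For sufficiently many variables, the closed convex cone generated by the entropy functions of nonsingular jointly Gaussian vectors of all dimensions, together with all additive set functions, omits the entropy function of a tuple of binary variables.*

Following [10], a *monotone span program of size $d$ and error $\eta\in[0,1)$* for $\mathbb A$ consists of real vectors $t_1,\dots,t_d$, each labeled by a user, and a target $t$. For some $w>0$, it must satisfy two conditions:

- Each $\mathcal B\in\mathbb B$ has a linear functional $f$ that vanishes on the vectors labeled in $\mathcal B$, with $f(t)=1$ and $\sum_jf(t_j)^2\le w$.
- Each $\mathcal A\in\mathbb A$ has a representation $t=\sum_j\lambda_jt_j$ in which the coefficients labeled outside $\mathcal A$ have sum of squares at most $\eta/w$.

**Corollary 3.** *Every such program for $\mathbb A_{n,q}$ has size at least $(1-\sqrt\eta)^22^{10n}$. For fixed $\eta$ and $q$, this is $2^{\Omega(L)}$.*

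### C. Results for Arbitrary Codes

**Theorem 2.** *Consider $\mathbb A_{n,q}$ with $L\le4^n$, and a Gaussian source with $k=1$. Then $\mathrm{Adv}\le2^{-n}C$. If $d\le4^n$, then also $\mathrm{Adv}\le2^{-n}$, whatever the covariance matrix.*

In particular, take $q=2^{61}$ and $n$ large. In the model of [1], every covariance matrix and every code give $\Delta\ge\frac12\ln(\sigma_X^2/D)-2^{-\Omega(L)}$.

**Theorem 3.** *Let $n$ be sufficiently large and $n^5\le q<2n^5$, so that $L=O(n^{41})$. Consider $\mathbb A_{n,q}$ and a Gaussian source with $d\le4^n$ and $\mathrm{Cov}(\mathbf X|\mathbf Y_{\mathcal L})\succeq\mathrm{Cov}(\mathbf X)/P$. Then*

$$\mathrm{Adv}\le5k^2P\,2^{-n/k^2}.$$

*For $k\le n^{1/3}$ and $\log_2P\le n^{1/3}/2$, this is $2^{-L^{\Omega(1)}}$.*

**Remark 2 (The dimension matters).** Let $k=L$ and $Y_\ell=X_\ell+N_\ell$, with all terms independent and standard. The encoder can establish an independent key of rate $C/L$ with each user [22] and send the shares (4) under one-time pads. This gives $\mathrm{Adv}\ge C/L$, so Theorem 2 does not extend to all dimensions.

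**Remark 3 (Gaussian test channels).** Codes built from Gaussian auxiliaries obey the bound in every dimension. The leakage in the inner bound of [1], with $\mathbf U-\mathbf V-\mathbf X-\mathbf Y_{\mathcal L}$, can be written as

$$\max_{\mathcal A,\mathcal B}\big[I(\mathbf X;\mathbf V,\mathbf Y_{\mathcal A})-I(\mathbf X;\mathbf Y_{\mathcal A}|\mathbf U)+I(\mathbf X;\mathbf Y_{\mathcal B}|\mathbf U)\big].$$

For jointly Gaussian auxiliaries with $I(\mathbf X;\mathbf V)<\infty$, conditioning on $\mathbf U$ gives a Gaussian source of cost at most $C$. Under the hypothesis of Theorem 1, this leakage is therefore at least $R_{\mathbf X}(D)-2^{-n}C$.

## V. Proof of Theorem 1

Section V-A constructs a signed weight on the pairs $(\mathcal A_a,\mathcal B_b)$. Section V-B shows that it nearly annihilates certain low-rank kernels. Section V-C deduces an inequality for estimation errors, and Section V-D converts it into (5).

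### A. A Signed Weight

For $S\subseteq E$, let $g_S(a,b)\triangleq\prod_{e\in S}g(a_e,b_e)$. The matrix $g$ has zero row and column sums, and it has $Q$ nonzero singular values, all equal to $\sqrt{2q}$. Hence, as an operator,

$$\operatorname{rank}g_S=Q^{|S|},\qquad\|g_S\|=Q^{-|S|/2}.\tag{6}$$

Let $\sigma_v\triangleq-g_{E(v)}$. Then $\sigma_v(a,b)=-1$ exactly when the user of $\mathcal A_a$ at $v$ is not in $\mathcal B_b$. Define

$$\sigma_U\triangleq\prod_{v\in U}\sigma_v=(-1)^{|U|}g_{\partial U},\qquad\rho\triangleq\sum_{|U|<n/2}\sigma_U.$$

Let $\mathcal U_v$ be the family of subsets of $V\setminus\{v\}$ of size $(n-1)/2$. It has at most $2^{n-1}$ members.

**Lemma 1.** *We have $\mathbb E_a\rho(a,b)=1$ for every $b$, $\mathbb E_{a,b}\rho^2=2^{n-1}$, and $\|\rho\|=1$. Moreover,*

$$\rho=\sum_{U\in\mathcal U_v}\sigma_U\quad\text{wherever }\sigma_v=-1.\tag{7}$$

*Proof.* The graph is connected, so the $2^{n-1}$ sets with $|U|<n/2$ have distinct boundaries. The functions $g_S$ are orthonormal, and $\mathbb E_ag_S=0$ for $S\ne\emptyset$. This gives the first two claims.

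Decompose $L^2([q]^E)$ orthogonally into the spaces $\mathcal H_S$ of functions that depend only on the coordinates in $S$ and have mean zero in each of them. The operator $g_S$ maps $\mathcal H_S$ into itself and annihilates the other spaces. Thus $\|\rho\|=\max_UQ^{-|\partial U|/2}=1$.

If $\sigma_v=-1$, the terms for $U$ and $U\cup\{v\}$ cancel whenever $v\notin U$ and $|U|<(n-1)/2$. This leaves (7). ∎

### B. A Rank Bound

**Lemma 2.** *Let $F(a,b)=\sum_{j=1}^pw_j(a)c_j(b)^\top$ with $w_j(a),c_j(b)\in\mathbb R^k$. Suppose that for each $j$ there is a vertex $v_j$ such that the $j$th term vanishes wherever $\sigma_{v_j}=1$. If $\|F(a,b)\|_F\le\beta$ for all $a,b$, then*

$$\big|\mathbb E_{a,b}[\rho\operatorname{tr}F]\big|\le2^{-5n-1}\beta\sqrt p.$$

No bound on the individual terms is assumed.

*Proof.* View $\tilde F\triangleq g_E\,\rho\,F$ as an operator on $\mathbb R^k$-valued functions. By (7),

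$$\tilde F=\sum_{j=1}^p\sum_{U\in\mathcal U_{v_j}}(-1)^{|U|}g_{E\setminus\partial U}\,w_jc_j^\top.$$

Each summand factors through the scalar operator $g_{E\setminus\partial U}$. By (3) and (6), $\operatorname{rank}\tilde F\le p\,2^{n-1}Q^{m-n/5}$. By Lemma 1, the squared Hilbert–Schmidt norm of $\tilde F$ is at most $2^{n-1}\beta^2$.

Since $g_E^2=1$, the quantity to be bounded is the Hilbert–Schmidt inner product of $g_E\otimes\mathbf I_k$ with $\tilde F$. Its absolute value is at most $\|g_E\|$ times the trace norm of $\tilde F$, hence at most

$$Q^{-m/2}\sqrt{p\,2^{n-1}Q^{m-n/5}}\,\sqrt{2^{n-1}}\,\beta=2^{n-1}Q^{-n/10}\beta\sqrt p.$$

The claim follows from $Q\ge2^{60}$. ∎

### C. An Inequality for Estimation Errors

Define the explained variance and the effective dimensions by

$$\varphi(\mathcal S)\triangleq k-\operatorname{tr}\mathbf K_{\mathcal S},\qquad r_\ell\triangleq d_\ell-\operatorname{tr}\big[\mathrm{Cov}(\mathbf Y_\ell)^{-1}\mathrm{Cov}(\mathbf Y_\ell|\mathbf X,\mathbf Y_{\sim\ell})\big].$$

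Let $r\triangleq\sum_\ell r_\ell$, so that $r\le d$.

**Lemma 3.** *Every Gaussian source satisfies*

$$\mathbb E_a\varphi(\mathcal A_a)-\mathbb E_b\varphi(\mathcal B_b)\le2^{-4n}\sqrt{r\,\varphi(\mathcal L)}.$$

*Proof.* Write $\varphi\triangleq\varphi(\mathcal L)$, $\hat{\mathbf X}_{\mathcal S}\triangleq\mathbb E[\mathbf X|\mathbf Y_{\mathcal S}]$, and $\mathbf Z_{\mathcal S}\triangleq\mathbf X-\hat{\mathbf X}_{\mathcal S}$. Expand $\hat{\mathbf X}_{\mathcal A_a}=\sum_\ell\Lambda_\ell(a)\mathbf Y_\ell$, with $\Lambda_\ell(a)=0$ for $\ell\notin\mathcal A_a$. Let $\Gamma_\ell(b)\triangleq\mathbb E[\mathbf Y_\ell\mathbf Z_{\mathcal B_b}^\top]$, which vanishes for $\ell\in\mathcal B_b$. Set

$$T(a,b)\triangleq\mathbb E\big[\hat{\mathbf X}_{\mathcal A_a}\mathbf Z_{\mathcal B_b}^\top\big]=\sum_\ell\Lambda_\ell(a)\Gamma_\ell(b).\tag{8}$$

Each coordinate observed by a user at $v$ contributes one term $w(a)c(b)^\top$ to (8), and this term vanishes wherever $\sigma_v=1$.

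*Lower bound.* By orthogonality, $\operatorname{tr}T=\operatorname{tr}\mathbf K_{\mathcal B_b}-\mathbb E[\mathbf Z_{\mathcal A_a}^\top\mathbf Z_{\mathcal B_b}]$. Let $m_A$ and $m_B$ be the averages of $\operatorname{tr}\mathbf K_{\mathcal A_a}$ and $\operatorname{tr}\mathbf K_{\mathcal B_b}$. Lemma 1 and (1) give

$$\mathbb E_{a,b}[\rho\operatorname{tr}T]\ge m_B-\sqrt{m_Am_B}\ge\tfrac12(m_B-m_A).\tag{9}$$

The difference $m_B-m_A$ is the left side of the lemma.

*Strong and weak coordinates.* Write $\mathbf Y_\ell=\mathbf S_\ell+\mathbf E_\ell$ with $\mathbf S_\ell\triangleq\mathbb E[\mathbf Y_\ell|\mathbf X,\mathbf Y_{\sim\ell}]$. Change coordinates at each user so that $\mathrm{Cov}(\mathbf Y_\ell)=\mathbf I$ and $\mathrm{Cov}(\mathbf S_\ell)$ is diagonal. The trace of $\mathrm{Cov}(\mathbf S_\ell)$ is then $r_\ell$.

Call a coordinate *strong* if its diagonal entry exceeds $1/2$, and *weak* otherwise. There are at most $2r$ strong coordinates. Split $T=T'+T''$ into its strong and weak parts, and let $\Lambda''_\ell,\Gamma''_\ell$ be the weak blocks.

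Since $\mathrm{Cov}(\mathbf Z_{\mathcal B_b})\preceq\mathbf I$, every scalar variable $\xi$ satisfies $\|\mathbb E[\xi\mathbf Z_{\mathcal B_b}]\|^2\le\mathbb E\xi^2$. For $\ell\notin\mathcal B_b$, the error $\mathbf Z_{\mathcal B_b}$ is a function of $(\mathbf X,\mathbf Y_{\sim\ell})$, so $\Gamma_\ell=\mathbb E[\mathbf S_\ell\mathbf Z_{\mathcal B_b}^\top]$. Consequently,

$$\|T\|_F^2\le\varphi,\qquad\|\Gamma''_\ell\|_F^2\le r_\ell,\qquad\|\Gamma''_\ell\|^2\le\tfrac12.\tag{10}$$

The estimate $\hat{\mathbf X}_{\mathcal A_a}$ is the sum of $\Lambda_\ell\mathbf E_\ell$ and a vector independent of $\mathbf E_\ell$. The coordinates of $\mathbf E_\ell$ are independent, and the weak ones have variance at least $1/2$. Therefore

$$\|\Lambda''_\ell(a)\|_F^2\le2\varphi\,\mathbf 1\{\ell\in\mathcal A_a\}.\tag{11}$$

*The weak part.* For a user at $v$, replace $\rho$ by the sum in (7). Each $\sigma_U$ there has norm at most $Q^{-n/10}\le2^{-6n}$. By (1), (10), (11), and the Cauchy–Schwarz inequality,

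$$\big|\mathbb E_{a,b}[\rho\operatorname{tr}T'']\big|\le2^{-5n-1}\sum_\ell\sqrt{2\varphi\,r_\ell\,\mathbb P_a[\ell\in\mathcal A_a]}\le2^{-5n-1}\sqrt{2nr\varphi}.$$

*The strong part.* Only $n$ users contribute for a given $a$. Hence (10) and (11) give $\|T''\|_F\le n\sqrt\varphi$, and so $\|T'\|_F\le(n+1)\sqrt\varphi$. By Lemma 2,

$$\big|\mathbb E_{a,b}[\rho\operatorname{tr}T']\big|\le2^{-5n-1}(n+1)\sqrt{2r\varphi}.$$

Combine these two bounds with (9) and use $\sqrt2(n+1+\sqrt n)\le2^n$. ∎

### D. Conversion to Mutual Information

Change coordinates at each user so that $\mathrm{Cov}(\mathbf Y_\ell|\mathbf X,\mathbf Y_{\sim\ell})=\mathbf I$. The diagonal blocks of $\boldsymbol\Sigma^{-1}$ are then identities. A positive semidefinite matrix with $L$ diagonal blocks is at most $L$ times its block diagonal part, so

$$\mathbf I\preceq L\boldsymbol\Sigma.\tag{12}$$

Write the eigenvalues of $\mathrm{Cov}(\mathbf Y_\ell)$ as $1+\mu_{\ell,i}$, with $\mu_{\ell,i}\ge0$. Then $2C=\sum_{\ell,i}\ln(1+\mu_{\ell,i})$.

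Fix $\epsilon\triangleq4^{-n}$. For $\tau\ge0$, consider the Gaussian source

$$\mathbf Y^\tau_{\mathcal L}\triangleq e^{-\tau/2}\mathbf H\mathbf X+\mathbf N+\sqrt\nu\,\mathbf N',\qquad\nu\triangleq\frac{e^{\epsilon\tau}-1}L,$$

where $\mathbf N'$ is standard and independent of $(\mathbf X,\mathbf N)$. A superscript $\tau$ marks the quantities of this source. By (12), its noise covariance lies between $\boldsymbol\Sigma$ and $e^{\epsilon\tau}\boldsymbol\Sigma$. Hence

$$e^{-(1+\epsilon)\tau}\mathbf J_{\mathcal S}\preceq\mathbf J^\tau_{\mathcal S}\preceq e^{-\tau}\mathbf J_{\mathcal S}.$$

The function $\mathbf J\mapsto k-\operatorname{tr}(\mathbf I+\mathbf J)^{-1}$ is increasing. For $\lambda\ge0$ and $c>0$,

$$\int_0^\infty\frac{\lambda e^{-c\tau}}{1+\lambda e^{-c\tau}}\,d\tau=\frac{\ln(1+\lambda)}c.\tag{13}$$

Applying (13) to the eigenvalues of $\mathbf J_{\mathcal S}$ gives

$$\frac{2I(\mathbf X;\mathbf Y_{\mathcal S})}{1+\epsilon}\le\int_0^\infty\varphi^\tau(\mathcal S)\,d\tau\le2I(\mathbf X;\mathbf Y_{\mathcal S}).\tag{14}$$

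The added noise makes the effective dimension integrable. Indeed, $\mathrm{Cov}(\mathbf Y_\ell^\tau)\preceq\mathrm{Cov}(\mathbf Y_\ell)+\nu\mathbf I$, while

$$\mathrm{Cov}(\mathbf Y^\tau_\ell|\mathbf X,\mathbf Y^\tau_{\sim\ell})\succeq\mathrm{Cov}(\mathbf Y^\tau_\ell|\mathbf X,\mathbf N_{\sim\ell},\mathbf N'_{\sim\ell})=(1+\nu)\mathbf I.$$

Thus $r^\tau\le\sum_{\ell,i}\mu_{\ell,i}/(1+\nu+\mu_{\ell,i})$. Since $1+\nu\ge e^{\epsilon\tau}/L$, (13) yields

$$\int_0^\infty r^\tau\,d\tau\le\frac1\epsilon\sum_{\ell,i}\ln(1+L\mu_{\ell,i})\le\frac{2LC}\epsilon.\tag{15}$$

Let $I_A$ and $I_B$ be the two averages in (5). Apply Lemma 3 at each $\tau$ and integrate. By (14), (15), the Cauchy–Schwarz inequality, and $I(\mathbf X;\mathbf Y_{\mathcal L})\le C$,

$$\frac{I_A}{1+\epsilon}-I_B\le2^{-4n}\sqrt{L/\epsilon}\;C\le4^{-n}C.$$

Since $I_A\le C$, we conclude that $I_A-I_B\le2\cdot4^{-n}C\le2^{-n}C$. Finally, $\gamma\le I_A-I_B$. ∎

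## VI. Proofs of Theorems 2 and 3

### A. A General Outer Bound

The following is a standard enhancement argument.

**Lemma 4.** *If $\mathbf K_{\mathcal B}\preceq(1+\epsilon)\mathbf K_{\mathcal A}$ for some $\mathcal A\in\mathbb A$, $\mathcal B\in\mathbb B$, and $\epsilon\ge0$, then $\mathrm{Adv}\le\frac k2\ln(1+\epsilon)$.*

*Proof.* Let $\mathbf Y'\triangleq[\epsilon(\mathbf I+\mathbf J_{\mathcal B})]^{1/2}\mathbf X+\mathbf N'$, with independent standard noise. The pair $(\mathbf Y_{\mathcal B},\mathbf Y')$ has information matrix $(1+\epsilon)(\mathbf I+\mathbf J_{\mathcal B})-\mathbf I\succeq\mathbf J_{\mathcal A}$. Hence $\mathbf Y_{\mathcal A}$ is a stochastically degraded version of this pair. For every encoder,

$$\begin{aligned}I(W;M,\mathbf Y^N_{\mathcal A})-I(W;M,\mathbf Y^N_{\mathcal B})&\le I(W;\mathbf Y'^N|M,\mathbf Y^N_{\mathcal B})\\&\le I(\mathbf X^N;\mathbf Y'^N|\mathbf Y^N_{\mathcal B})=\tfrac{Nk}2\ln(1+\epsilon).\qquad∎\end{aligned}$$

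### B. When the Source Is Scalar

Let $\alpha\triangleq\min_{\mathbb A}J_{\mathcal A}$ and $\beta\triangleq\max_{\mathbb B}J_{\mathcal B}$. If $\alpha\le\beta$, Lemma 4 gives $\mathrm{Adv}=0$. Otherwise it gives $\mathrm{Adv}\le\frac12\ln\frac{1+\alpha}{1+\beta}=\gamma$, and Theorem 1 proves the first claim of Theorem 2.

For the second claim, replace $\mathbf H$ by $\mathbf H/\sqrt\alpha$. In the new source, authorized sets have $\varphi\ge1/2$ and unauthorized sets have $\varphi\le\beta/(\alpha+\beta)$. Lemma 3 gives

$$\frac{\alpha-\beta}{2(\alpha+\beta)}\le2^{-4n}\sqrt d\le2^{-3n}.$$

Hence $\beta>0$ and $\gamma\le\frac12\ln(\alpha/\beta)\le2^{-n}$. ∎

### C. When the Source Is a Vector

A *rectangle* is a product set $\mathcal R\subseteq[q]^E\times[q]^E$. Let $\mu(\mathcal R)$ be its uniform measure. The next lemma is proved in Appendix B.

**Lemma 5.** *For $q\ge n^5$ and sufficiently large $n$, every rectangle satisfies $\mathbb E_{a,b}[\mathbf 1_{\mathcal R}\rho]\ge-2^{-5n}\sqrt{\mu(\mathcal R)}$.*

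Let $G\triangleq\lfloor2^{n/k^2}\rfloor$. We claim that some $a,b$ satisfy

$$\mathbf K_{\mathcal B_b}\preceq\mathbf K_{\mathcal A_a}+(5k/G)\mathbf I.\tag{16}$$

Since $\mathbf K_{\mathcal A_a}\succeq\mathbf I/P$, Lemma 4 then gives $\mathrm{Adv}\le5k^2P/(2G)\le5k^2P\,2^{-n/k^2}$, which is Theorem 3.

Suppose that (16) fails for all $a,b$. Quantize each entry of $\mathbf K_{\mathcal A_a}$ and $\mathbf K_{\mathcal B_b}$ into $G$ equal subintervals of $[-1,1]$. This partitions the pairs $(a,b)$ into at most $G^{2k^2}$ nonempty rectangles. On each rectangle, each of the two matrices varies by at most $2k/G$ in norm.

Fix one such rectangle $\mathcal R$, and choose a unit vector $\theta$ that witnesses the failure of (16) at one of its points. Let $u_a\triangleq\theta^\top\mathbf Z_{\mathcal A_a}$ and $v_b\triangleq\theta^\top\mathbf Z_{\mathcal B_b}$. These are centered Gaussian variables with variances $\alpha(a),\beta(b)\in[0,1]$, and $\beta-\alpha\ge1/G$ throughout $\mathcal R$. The kernel (8) satisfies

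$$2\theta^\top T\theta=\beta(b)-\alpha(a)+\mathbb E(u_a-v_b)^2.\tag{17}$$

Let $\alpha^\star$ be the maximum of $\alpha$ on $\mathcal R$. Then $\beta-\alpha=1/G+(\alpha^\star-\alpha)+(\beta-\alpha^\star-1/G)$. On $\mathcal R$, each of the last two terms takes values in $[0,1]$ and depends on one index, so its level sets are rectangles. By Lemma 5,

$$\mathbb E_{a,b}[\mathbf 1_{\mathcal R}\rho\,(\beta-\alpha)]\ge\tfrac1G\,\mathbb E_{a,b}[\mathbf 1_{\mathcal R}\rho]-2\cdot2^{-5n}.\tag{18}$$

For the last term of (17), use

$$(u-v)^2=2\iint_{s<t}\big(\mathbf 1\{u\le s,\,v\ge t\}+\mathbf 1\{v\le s,\,u\ge t\}\big)\,ds\,dt.$$

For each realization of the source, each indicator defines a subrectangle of $\mathcal R$. By the Gaussian tail bound, its expected measure is at most $\exp(-\max(s^2,t^2)/2)$. Lemma 5 and Jensen's inequality give

$$\mathbb E_{a,b}\big[\mathbf 1_{\mathcal R}\rho\,\mathbb E(u_a-v_b)^2\big]\ge-4\cdot2^{-5n}\iint_{s<t}e^{-\max(s^2,t^2)/4}\,ds\,dt=-32\cdot2^{-5n}.\tag{19}$$

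On the other hand, the scalar kernel $\mathbf 1_{\mathcal R}\theta^\top T\theta$ is bounded by one and is a sum of $d$ terms of the kind allowed in Lemma 2. Hence $2\mathbb E_{a,b}[\mathbf 1_{\mathcal R}\rho\,\theta^\top T\theta]\le2^{-5n}\sqrt d\le2^{-4n}$.

Combine this with (17)–(19) and sum over the rectangles. Since $\mathbb E_{a,b}\rho=1$,

$$\frac1G\le G^{2k^2}\big(2^{-4n}+34\cdot2^{-5n}\big)<G^{2k^2}2^{-3n}.$$

This contradicts $G^{2k^2+1}\le2^{3n}$ and proves (16). ∎

## VII. Conclusion

Jointly Gaussian shares have worst-case information ratio $2^{\Theta(L)}$, and the lower bound holds for a structure with one-bit classical shares. For this structure, neither correlated noise nor a public database lets a scalar Gaussian source escape the bound. A weaker bound holds for low-dimensional vector sources under the assumptions of Theorem 3.

These results do not characterize the rate-leakage region of vector sources, and they do not bound unrestricted secret sharing schemes. It remains open whether the dependence on $P$ in Theorem 3 can be removed.

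## Appendix A: Proofs of the Corollaries

*Corollary 1.* Fix $q=2^{61}$ and take the largest odd square $n$ with $nq^8\le L$. Pad $\mathbb A_{n,q}$ to $L$ users with users whose shares are constant. Deleting their observations does not increase $C$ or change the left side of (5). This gives the lower bound.

For the upper bound, we use a Gaussian version of the scheme of [21]. Let $X=\sum_{\mathcal B\in\mathbb B}X_{\mathcal B}$, with independent standard terms. For each $\mathcal B\not\ni\ell$, user $\ell$ observes $X_{\mathcal B}$ in independent noise of variance $1/(4|\mathbb B|)$. An authorized set observes every term, so its error is at most $1/4$. The observations of $\mathcal B$ are independent of $X_{\mathcal B}$, so its error is at least $1$. Thus $\gamma\ge\ln2$, while $C\le\frac12L|\mathbb B|\ln(1+4|\mathbb B|)=2^{O(L)}$. ∎

*Corollary 2.* Inequality (5) is linear in the joint entropies and is unaffected by adding an additive set function. It therefore holds on the whole cone. For a uniform secret and the shares (4), its left side is $\ln2$ and its right side is at most $2^{-n}L\ln2$. This violates (5) for $q=2^{61}$ and large $n$. ∎

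*Corollary 3.* Let $\lambda_j(a)$ and $f_b$ be the witnesses of $\mathcal A_a$ and $\mathcal B_b$. Let $F(a,b)$ be the sum of $\lambda_j(a)f_b(t_j)$ over the indices $j$ labeled in $\mathcal A_a$. The sum over all $j$ equals one. Hence $F=1-\langle u_a,v_b\rangle$ with $\|u_a\|^2\le\eta/w$ and $\|v_b\|^2\le w$, and in particular $|F|\le2$. Lemma 1, (1), and Lemma 2 give $1-\sqrt\eta\le\mathbb E_{a,b}[\rho F]\le2^{-5n}\sqrt d$. ∎

## Appendix B: Proof of Lemma 5

Let $p\triangleq n/20$, $\kappa\triangleq2q^{-1/8}$, and $\zeta\triangleq\sqrt2\,q^{-1/4}$. For large $n$ we have $\zeta\le\kappa\le2^{-120}$ and $(1+\zeta)^m\le2$. We prove that, if $a_S$ and $b_S$ are constant on $\mathcal R$, then

$$\mathbb E_{a,b}[\mathbf 1_{\mathcal R}\rho]\ge-\omega_S\sqrt{\mu(\mathcal R)},\qquad\omega_S\triangleq2^n\kappa^{p-|S|}q^{-|S|}.\tag{20}$$

The case $S=\emptyset$ gives the lemma.

We use induction on $(m-|S|,|\mathcal R|)$ in lexicographic order, the empty rectangle being trivial. Write $\mu\triangleq\mu(\mathcal R)$ and note that $\mu\le q^{-|S|}\sqrt\mu$. If $|S|>p$, then (20) follows from $|\rho|\le2^n$. Assume now that $|S|\le p$.

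*Case 1: for every nonempty $S'\subseteq E\setminus S$, no value of $a_{S'}$ or of $b_{S'}$ has conditional probability above $q^{-3|S'|/4}$ on $\mathcal R$.*

The conditional distributions of $a_{S'}$ and $b_{S'}$ are independent, and each has squared Euclidean norm at most $q^{-3|S'|/4}$. The matrix $g^{\otimes|S'|}$ has norm $(2q)^{|S'|/2}$. Thus $|\mathbb E[g_{S'}|\mathcal R]|\le\zeta^{|S'|}$.

Let $\mathcal G_{S'}\triangleq\{U:|U|<n/2,\ \partial U\setminus S=S'\}$. If $|S'|\le p$, its members have $|\partial U|\le2p$, and hence $|U|<n/4$ by (3). It follows that $\mathcal G_\emptyset$ is a group under symmetric difference, and that each such $\mathcal G_{S'}$ is empty or a coset of $\mathcal G_\emptyset$.

On $\mathcal R$, the map $U\mapsto\sigma_U$ is a fixed character of $\mathcal G_\emptyset$, so its sum $c$ over $\mathcal G_\emptyset$ is nonnegative. The sum of $\sigma_U$ over a coset $\mathcal G_{S'}$ is $\pm c\,g_{S'}$, with a fixed sign. Bounding the terms with $|S'|>p$ individually gives

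$$\mathbb E[\rho|\mathcal R]\ge c\big(2-(1+\zeta)^m\big)-2^n\zeta^p\ge-2^n\kappa^p,$$

which implies (20).

*Case 2: some value of $a_{S'}$ has conditional probability above $q^{-3j/4}$, where $S'\subseteq E\setminus S$ and $j\triangleq|S'|\ge1$.* The case of $b_{S'}$ is symmetric.

Let $\mathcal R'$ be the part of $\mathcal R$ where this value occurs. Its measure $\mu'$ exceeds $q^{-3j/4}\mu$. Split $\mathcal R'$ according to $b_{S'}$ into at most $q^j$ rectangles, and apply (20) to each with $S\cup S'$. By the Cauchy–Schwarz inequality,

$$-\mathbb E_{a,b}[\mathbf 1_{\mathcal R'}\rho]\le\omega_S\,\kappa^{-j}q^{-j/2}\sqrt{\mu'}\le\omega_S\,2^{-j}\frac{\mu'}{\sqrt\mu}\le\omega_S\big(\sqrt\mu-\sqrt{\mu-\mu'}\big).$$

The remainder $\mathcal R\setminus\mathcal R'$ is a smaller rectangle, so it contributes at least $-\omega_S\sqrt{\mu-\mu'}$. Adding the two contributions proves (20). ∎

## References

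[1] H. ZivariFard and R. A. Chou, "Secure source coding resilient against compromised users via an access structure," arXiv:2407.20901, 2024.

[2] V. Rana, R. A. Chou, and H. M. Kwon, "Information-theoretic secret sharing from correlated Gaussian random variables and public communication," *IEEE Trans. Inf. Theory*, vol. 68, no. 1, 2022.

[3] O. Nir, "Resolving the complexity of linear secret sharing," ECCC Report TR26-146, 2026.

[4] C. Williamson, "Secret sharing at the Shannon ceiling," arXiv:2608.17047, 2026.

[5] A. A. Razborov, "Applications of matrix methods to the theory of lower bounds in computational complexity," *Combinatorica*, vol. 10, 1990.

[6] T. Pitassi and R. Robere, "Strongly exponential lower bounds for monotone computation," *STOC*, 2017; "Lifting Nullstellensatz to monotone span programs over any field," *STOC*, 2018.

[7] M. Göös, P. Kamath, R. Robere, and D. Sokolov, "Adventures in monotone complexity and TFNP," *ITCS*, 2019.

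[8] S. F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere, and M. Vinyals, "Lifting with simple gadgets and applications to circuit and proof complexity," arXiv:2001.02144, 2020.

[9] A. Beimel, A. Ben-Efraim, C. Padró, and I. Tyomkin, "Multi-linear secret-sharing schemes," *TCC*, 2014.

[10] S. Jeffery, "Span programs and quantum space complexity," *ITCS*, 2020.

[11] L. Csirmaz, "Infinite probabilistic secret sharing," arXiv:1310.7423, 2013.

[12] O. Makkonen and C. Hollanti, "Analog secure distributed matrix multiplication," arXiv:2508.17479, 2025.

[13] F. Benhamouda, S. Halevi, and L. Stambler, "Weighted secret sharing from wiretap channels," *ITC*, 2023.

[14] S. Shadbakht and B. Hassibi, "On the entropy region of Gaussian random variables," arXiv:1112.0061, 2011.

[15] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoret. Comput. Sci.*, vol. 259, 2001.

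[16] A. A. Sherstov, "The pattern matrix method," *SIAM J. Comput.*, vol. 40, 2011.

[17] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, vol. 45, 2016.

[18] P. Kothari, R. Meka, and P. Raghavendra, "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs," *STOC*, 2017.

[19] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[20] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

[21] M. Ito, A. Saito, and T. Nishizeki, "Secret sharing scheme realizing general access structure," *IEEE Globecom*, 1987.

[22] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, no. 4, 1993.
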